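# CHOICE OF TUNING PARAMETERS BY EXTRAPOLATING THE OVERLAP OF SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $n=m+k$ i.i.d. observations are used to choose among symmetric estimators based on $m$ observations, under squared error in a Hilbert space. The distribution and the estimators may change with $n$. We estimate risk by comparing an estimator with itself on overlapping subsamples and extrapolating to overlap zero. For the variance, the relative bias is at most $2\exp(-2k/\sqrt m)$, for every square integrable symmetric statistic and every distribution. The smallest worst-case relative bias of any method is identified exactly, and it tends to zero if and only if $k/\sqrt m\to\infty$.

Suppose further that each candidate has a reference estimator of comparable risk and negligible bias (possibly itself), and that the subsample averages concentrate. Then the selected candidate attains the best risk at size $m$, with constant one. No linear expansion, known rate or resampling distribution is required. Any fixed ratio $k/m\le1/2$ works, and under polynomial concentration $k\gg n/\log n$ is enough. With $k=O(\sqrt n)$ no rule succeeds in general. This threshold is sharp for nearly unbiased real estimators with exponentially small fourth cumulants. The theory is applied to penalized regression with dimension proportional to $n$, under Poincaré, eigenvalue and convexity conditions.

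*Key words and phrases:* Bootstrap, Chebyshev polynomials, high-dimensional regression, Hoeffding decomposition, jackknife, risk function, subsampling.

## 1. Introduction

Léger and Romano (1990) proposed choosing among estimators $T_{n,\beta}$ of $\theta(P)$ by minimizing a bootstrap estimate of risk. They sought one method for regular and hard problems alike. Their theory assumes that the estimators have the same limit law under the resampling distribution as under $P$, so a suitable resampling distribution must be found for each problem. They left aside regression with a growing number of variables, where the usual bootstraps are now known to misjudge variances (El Karoui and Purdom (2018), Clarté *et al.* (2024)).

This paper asks how far their aim can be achieved when the estimators are treated as black boxes. Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and write $n=m+k$. The candidates $T_\beta=T_{m,\beta}$ are compared through

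$$R(\beta)=E\|T_\beta-\theta(P)\|^2 . \tag{1.1}$$

We call $k$ the number of spare observations. The interesting case is that of small $k/n$, since the ranking of the candidates can depend on the sample size.

*Example 1. A linear and a quadratic estimator.* Let $X_i=(Y_i,Z_i)$, where $Y_i\sim N(\theta,\sigma^2)$, $Z_i\sim N(\mu,I_p)$, $\|\mu\|^2=\theta$ is fixed, and $p/n\to\phi>0$. The mean of the $Y_i$ and the average of $Z_i'Z_l$ over $i\ne l$ are both unbiased. Their variances, multiplied by $n$, tend to $\sigma^2$ and $4\theta+2\phi$. Routine calculations show that the jackknife reports $4\theta+4\phi$ for the second, and the bootstrap reports $4\theta+6\phi+2\phi^2$. Subsamples of size $o(n)$, rescaled at the usual rate, report infinity. If $4\theta+2\phi<\sigma^2<4\theta+4\phi$, all three choose the worse estimator.

*Example 2. Location estimators.* A general method should still choose correctly among the mean, the median and trimmed means. These are the examples in which Léger and Romano found that the bootstrap succeeds and cross-validation fails.

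*Example 3. Regression with many variables.* The number of variables is proportional to $n$, and the errors may be heteroscedastic. The tuning parameter specifies a fitting criterion, a penalty or a submodel. The loss measures error in the coefficients, and need not be prediction error.

Our method rests on the following observation. The variance of $T$ is $\frac12E\|T(S)-T(S')\|^2$ for disjoint subsamples $S,S'$ of size $m$. When $k<m$, the available pairs differ in only $j\le k$ places. However, the expected squared difference, as a function of $j$, is a nonnegative mixture of known curves. This restriction is strong enough to permit extrapolation to $j=m$, uniformly over all statistics.

Section 2 contains the general results.

- Theorem 2.1 needs only symmetry and a second moment. It gives the exact minimax relative bias of variance estimation, which vanishes precisely when $k\gg\sqrt n$.
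- Theorems 2.2 and 2.3 give a rule attaining the smallest risk (1.1). They require reference estimators of negligible bias and comparable risk, and concentration of the subsample averages.
- Proposition 2.1 shows that, for a real statistic, this concentration follows from joint asymptotic normality across subsamples and uniform integrability.
- Theorem 2.4 shows that no rule can do the same with $k=O(\sqrt n)$, and that $k\gg\sqrt n$ suffices for very nearly Gaussian estimators.

Section 3 treats the examples.

Earlier assumption-free results concern the two ends of the range of $k$. For $k=1$ the jackknife is biased upward (Efron and Stein (1981)), possibly by a factor $m$. Iterating it gives alternating bounds (Houdré (1997)). For $k\ge m$ there are unbiased estimates (Wang and Lindsay (2014), Xu *et al.* (2024)). Negative results for cross-validation and for testing algorithms are due to Bengio and Grandvalet (2004) and Luo and Barber (2024).

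Earlier consistency results use more structure. The delete-$d$ jackknife theory of Shao and Wu (1989) uses a linear expansion. Subsampling (Politis and Romano (1994), Bertail *et al.* (1999)) needs small samples to resemble large ones after rescaling. In high-dimensional regression there are estimates built for particular models and losses, such as those of Bayati *et al.* (2013), Rad and Maleki (2020) and Bellec (2023). Dæhlen *et al.* (2026) study the effect of cross-validatory tuning in smooth parametric problems.

Several of our tools come from other fields. The polynomial problem in Theorem 2.1, with its square root threshold, is that of approximate inclusion–exclusion (Linial and Nisan (1990)) and the approximate degree of OR (Nisan and Szegedy (1994), Buhrman *et al.* (1999)). Bogdanov *et al.* (2016) connect approximate degree with indistinguishability and secret sharing. Extrapolation by linear programming or Chebyshev polynomials, and its logarithmic range, are familiar from the unseen species problem (Efron and Thisted (1976), Orlitsky *et al.* (2016), Wu and Yang (2019)).

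## 2. General formulation and analysis

Let $m\ge2$ and $1\le k\le m$. A *statistic* is a symmetric measurable function $T$ of $m$ observations, with values in a separable real Hilbert space and $E\|T\|^2<\infty$. Put $V=V[T]=E\|T-ET\|^2$. For an $m$-subset $S$ of $[n]=\{1,\dots,n\}$, let $T(S)$ be its value on the observations indexed by $S$. For $1\le j\le k$, define

$$\hat D_j=\operatorname*{ave}_{|S\setminus S'|=j}\ \tfrac12\|T(S)-T(S')\|^2,\qquad D_j=E\hat D_j .$$

For integers $0\le j,d\le m$, let

$$\pi_j(d)=\binom{m-j}{d}\Big/\binom md=\binom{m-d}{j}\Big/\binom mj .$$

This is the probability that a random $d$-subset of $[m]$ avoids $j$ given points. In $d$ it is a polynomial of exact degree $j$, equal to 1 at $d=0$. In $j$ it is nonincreasing and convex. The following identity goes back to Hoeffding (1948).

**LEMMA 2.1.** *There are $v_1,\dots,v_m\ge0$ with sum $V$ such that*

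$$D_j=\sum_{d=1}^m v_d\{1-\pi_j(d)\}. \tag{2.1}$$

PROOF. The Hoeffding decomposition is $T(S)-ET=\sum_{\emptyset\ne A\subset S}t_{|A|}(X_A)$. Terms indexed by different subsets of $[n]$ are orthogonal. Put $v_d=\binom mdE\|t_d\|^2$. If $|S\setminus S'|=j$, the two expansions share $\binom{m-j}d$ terms of order $d$. Their expected inner product is therefore $\sum_dv_d\pi_j(d)$. ∎

Define

$$\delta=\delta(m,k)=\min\Big\{\max_{d=1,\dots,m}|q(d)|:\ \deg q\le k,\ q(0)=1\Big\}. \tag{2.2}$$

For instance, $\delta(m,1)=(m-1)/(m+1)$, and $\delta(m,k)=0$ exactly when $k=m$.

**THEOREM 2.1.** (i) *There are weights $c_j$, depending only on $m$ and $k$, such that for every statistic and every $P$,*

$$\Big|E\sum_{j=1}^kc_j\hat D_j-V\Big|\le\delta V .$$

(ii) *There is a real statistic on a countable space with the following property. If any function $\tilde V$ of $n$ observations satisfies $|E\tilde V-V|\le\delta'V$ for all finitely supported $P$, then $\delta'\ge\delta$.*

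(iii) *Always $\delta\le2\exp(-2k/\sqrt m)$. If $c=\lfloor(m-1)/k^2\rfloor\ge1$, then $\delta\ge e^{-5/c}$. As $m\to\infty$, $\delta\to0$ if and only if $k/\sqrt m\to\infty$.*

In (ii), $\tilde V$ may be designed with full knowledge of the statistic. In particular, it may be a bootstrap estimate with any resampling distribution. The next lemma shows how to make such knowledge useless. Let $Q_M$ round to the nearest point of $\{i/M:i\in\mathbb Z,\ |i|\le M^2\}$.

**LEMMA 2.2.** *There is a real statistic $T$ on a countable space with the following property. Let $M\ge n$, and let $t$ be a random real array indexed by the $m$-subsets of $[M]$. Then there is a random distribution $P$, with finitely many possible values, which is uniform on $M$ points labelled $1,\dots,M$ and satisfies:*

(a) *$T=Q_M(t(S))$ on the points with label set $S$, and $T=0$ if a label is repeated.*

(b) *The marginal law of $n$ observations from $P$ arises by drawing $n$ independent uniform labels, and applying a fixed Markov kernel to these labels and to the restriction of $t$ to their $m$-subsets.*

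*The same holds for a pair of statistics and a pair of arrays.*

PROOF. Independently for each $S$, choose shares $(s_{a,S})_{a\in S}$ in the integers modulo $2M^2+1$, uniformly subject to having sum $MQ_M(t(S))$. The point labelled $a$ is $(M,a,(s_{a,S})_{S\ni a})$. All points of this form make up a countable space.

On points with a common $M$ and distinct labels forming $S$, let $T$ be $1/M$ times the representative of $\sum_{a\in S}s_{a,S}$ in $[-M^2,M^2]$. Otherwise put $T=0$. This gives (a).

If $S$ contains a label that was not drawn, its observed shares are independent and uniform, whatever $t(S)$ may be. This gives (b). For a pair, use two sets of shares. ∎

PROOF OF THEOREM 2.1. (i) The functions $1-\pi_j$, $1\le j\le k$, form a basis of the polynomials of degree at most $k$ that vanish at 0. Write $1-q=\sum c_j(1-\pi_j)$ for the minimizer in (2.2). By (2.1), the bias is $-\sum v_dq(d)$.

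(ii) In the maximum norm on $[m]$, $\delta$ is the distance from the constant 1 to the span of the $1-\pi_j$. We may assume $\delta>0$. By duality there is $w\in\mathbb R^m$, orthogonal to this span, with $\sum|w_d|=1$ and $\sum w_d=\delta$. Let $v^+,v^-$ be its positive and negative parts. They have totals $V^\pm=(1\pm\delta)/2$, and they give the same value of (2.1) for each $j\le k$.

With independent standard normal variables $g_A$, define

$$Z^\pm(S)=\sum_{\emptyset\ne A\subset S}\Big\{v^\pm_{|A|}\Big/\binom m{|A|}\Big\}^{1/2}g_A,\qquad S\subset[M],\ |S|=m .$$

The covariance at distance $j=|S\setminus S'|$ is $\sum_dv_d^\pm\pi_j(d)$. Within a set of at most $n$ labels, all distances are at most $k$, so the two covariances differ by $\delta$. Hence, on any such set,

$$Z^+\overset{d}{=}Z^-+\zeta,\qquad \zeta\sim N(0,\delta)\ \text{independent of }Z^-. \tag{2.3}$$

Apply Lemma 2.2 to $t=Z^+$ and to $t=Z^-+\zeta$. This gives two finitely supported priors on $P$ under which the sample has the same law. Thus $\tilde V$ has the same mean under both.

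Now $V[T]$ is half the mean squared difference of $T$ on two independent samples. As $M\to\infty$, their $2m$ labels are distinct with probability tending to one, and the rounding error vanishes in $L^2$. The prior means of $V[T]$ therefore tend to $V^+$ and $V^-$. It follows that $(1-\delta')V^+\le(1+\delta')V^-$, that is, $\delta'\ge\delta$.

(iii) Let $\mathcal C_k$ be the Chebyshev polynomial, so that $\mathcal C_k((z+z^{-1})/2)=(z^k+z^{-k})/2$. Take

$$q_k(x)=\mathcal C_k\Big(\frac{m+1-2x}{m-1}\Big)\Big/\mathcal C_k\Big(\frac{m+1}{m-1}\Big). \tag{2.4}$$

The denominator corresponds to $z=(\sqrt m+1)/(\sqrt m-1)\ge e^{2/\sqrt m}$. This gives the upper bound.

For the lower bound, interpolate at the nodes $1+ci^2$, $0\le i\le k$; quadratic nodes were used for this purpose by Špalek (2008). Put $\Pi=\prod_{l=1}^k(1+1/(cl^2))$. The Lagrange coefficients at 0 have absolute values $\Pi$ for $i=0$ and

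$$\frac{2\Pi}{1+ci^2}\cdot\frac{k!^2}{(k+i)!\,(k-i)!}\le\frac{2\Pi}{ci^2}\qquad(i\ge1).$$

Their sum is at most $e^{\pi^2/(2c)}\le e^{5/c}$. Hence $1=q(0)\le\delta e^{5/c}$.

Finally we use the theorem of Coppersmith and Rivlin (1992). There are absolute constants $a,b$ such that a polynomial of degree at most $k\le m/2$, bounded by 1 on $[m]$, is bounded by $ae^{bk^2/m}$ on the interval $[1,m]$. The extremal growth property of $\mathcal C_k$ outside that interval then gives $1\le\delta ae^{bk^2/m}z^k$. So $\delta$ stays away from zero whenever $k/\sqrt m$ is bounded. ∎

A small bias is not enough for choosing $\beta$, because the weights $c_j$ can be very large. We therefore use the constraint $v_d\ge0$ directly. Let $\hat v\in[0,\infty)^m$ be the solution of least Euclidean norm to the linear program

$$\text{minimize}\quad\sum_{j=1}^k\Big|\hat D_j-\sum_d\hat v_d\{1-\pi_j(d)\}\Big|,$$

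and put

$$\hat V[T]=\sum_d\hat v_d,\qquad \xi[T]=\frac1k\sum_{j=1}^k|\hat D_j-D_j| .$$

Once $k$ is fixed, $\hat V$ involves no further choices. Its error is controlled by the sampling error $\xi$.

**THEOREM 2.2.** *Let $\varepsilon=k/m\le1/2$. Let $L$ be an integer with $1\le L\le k/2$, and suppose*

$$e_L:=2e^{-\sqrt{2\varepsilon L}}+\frac{8L^210^L}{\varepsilon^2m}\le\frac12 .$$

*Then, for every statistic, distribution and sample,*

$$|\hat V-V|\le4e_LV+32L^210^L\xi . \tag{2.5}$$

PROOF. Put $\Delta_j=\sum_d(\hat v_d-v_d)\{1-\pi_j(d)\}$. Since $v$ is feasible, $\sum_j|\Delta_j|\le2k\xi$.

*Choice of distances.* There are at least $k/(4L)$ integers $h$ in $[k/(2L),k/L]$. For each, set $u=1-h/m$ and $j_i=\lceil m(1-u^i)\rceil$ for $1\le i\le L$. Then $h\le j_i\le k$. The derivative of $m(1-u^i)$ in $h$ is $iu^{i-1}\ge1/2$. So, for fixed $i$, at most two values of $h$ give the same $j_i$. By averaging over $h$, we may fix one for which

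$$\sum_{i=1}^L|\Delta_{j_i}|\le16L^2\xi . \tag{2.6}$$

*Approximation by powers.* Make $d$ draws with replacement from $[m]$. Given that they avoid $j$ specified points, a repetition has probability at most $d^2/\{2(m-j)\}$. Hence, for $1\le j\le m/2$,

$$0\le(1-j/m)^d-\pi_j(d)\le e^{-jd/m}d^2/m\le m/j^2 .$$

The derivative of $(1-y)^d$ is at most $1/y$ in absolute value, so rounding in $j_i$ costs at most $1/h$. Therefore, for all $d$,

$$|\pi_{j_i}(d)-u^{id}|\le 2m/h^2\le8L^2/(\varepsilon^2m). \tag{2.7}$$

*Extrapolation.* Let

$$r(x)=\frac{\mathcal C_L(2x/u-1)}{\mathcal C_L(2/u-1)}=\sum_{i=0}^Lr_ix^i .$$

The denominator corresponds to $z=(1+s)/(1-s)$, where $s=\sqrt{h/m}\ge\sqrt{\varepsilon/(2L)}$. Thus $|r|\le2e^{-\sqrt{2\varepsilon L}}$ on $[0,u]$. All zeros of $r$ are positive, so its coefficients alternate and $\sum|r_i|=|r(-1)|\le\mathcal C_L(5)\le10^L$.

Since $r(1)=1$, we have $\sum_{i\ge1}r_i(1-x^i)=1-r(x)$. Take $x=u^d$ and use (2.7) to get

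$$\Big|\sum_{i=1}^Lr_i\{1-\pi_{j_i}(d)\}-1\Big|\le e_L,\qquad 1\le d\le m.$$

Multiply by $\hat v_d-v_d$ and sum over $d$. By (2.6) and the nonnegativity of $\hat v$ and $v$,

$$|\hat V-V|\le e_L(\hat V+V)+16L^210^L\xi .$$

Now use $\hat V+V\le2V+|\hat V-V|$ and $e_L\le1/2$. ∎

We turn to the choice of $\beta$ from a finite set $I_n$ of any size. All objects, including $P$ and the Hilbert space, may depend on $n$.

Attach to each $T_\beta$ a *reference* statistic $U_\beta$ whose bias is negligible, and put $W_\beta=T_\beta-U_\beta$. Let $\hat A[W]$ be the average of $\|W(S)\|^2$ over all $S$. Define

$$\hat R(\beta)=\hat V[T_\beta]+\hat A[W_\beta]-\hat V[W_\beta], \tag{2.8}$$

and let $\hat\beta$ minimize $\hat R$. The last two terms estimate the squared bias, in the manner of a covariance penalty (Efron (2004)). If $T_\beta$ itself has negligible bias, take $U_\beta=T_\beta$, and these terms vanish.

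**ASSUMPTION A.** We have $k\le m/2$. There are scales $s_\beta=s_{n,\beta}>0$, a constant $C$ and numbers $\eta_n\in[1/n,1)$, none of which need be known, such that:

(A1) $E\|T_\beta-\theta\|^2+E\|U_\beta-\theta\|^2\le Cs_\beta$ for all $\beta$, and $\max_\beta\|EU_\beta-\theta\|^2/s_\beta\to0$.

(A2) $\max_\beta s_\beta^{-1}\big\{\xi[T_\beta]+\xi[W_\beta]+\big|\hat A[W_\beta]-E\|W_\beta\|^2\big|\big\}=O_P(\eta_n)$.

(A3) $(k/m)\log(1/\eta_n)\to\infty$.

If $k/m$ stays away from zero, (A2) and (A3) ask only that the maximum in (A2) tend to zero in probability. If $\eta_n$ is a negative power of $n$, one may take $k\sim n/\sqrt{\log n}$.

**THEOREM 2.3.** *Suppose Assumption A holds.*

(i) *$\max_\beta|\hat R(\beta)-R(\beta)|/s_\beta\to0$ in probability.*

(ii) *If $s_\beta=R(\beta)$, then $R(\hat\beta)/\min_\beta R(\beta)\to1$ in probability.*

(iii) *Suppose also that the estimators are real, that a minimizer $\beta^*$ satisfies*

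$$\liminf_n\min_{\beta\ne\beta^*}R(\beta)/R(\beta^*)>1,$$

*and that $(T_{\beta^*}-\theta)/R(\beta^*)^{1/2}$ is asymptotically standard normal. Then the interval $T_{\hat\beta}([m])\pm z_{1-\alpha/2}\hat R(\hat\beta)^{1/2}$ has coverage tending to $1-\alpha$.*

PROOF. (i) Take $L=\lfloor\frac14\log_{10}(1/\eta_n)\rfloor$. By (A3), $\varepsilon L\to\infty$. Hence eventually $1/\varepsilon\le L=O(\log n)$ and $L\le k/2$. The second term of $e_L$ is at most $16L^4\eta_n^{3/4}$, so $e_L\to0$. Also $L^210^L\eta_n\to0$. By (2.5), (A1) and (A2), each term of (2.8) differs from its target by $o_P(s_\beta)$, uniformly in $\beta$.

The targets combine to give $V[T_\beta]+\|EW_\beta\|^2$, whereas

$$R(\beta)=V[T_\beta]+\|EW_\beta+(EU_\beta-\theta)\|^2 .$$

By (A1), the difference is $o(s_\beta)$ uniformly.

(ii) This is immediate from (i).

(iii) By (ii), $\hat\beta=\beta^*$ with probability tending to one. Apply (i) and Slutsky's theorem. ∎

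For real statistics, the required concentration is a consequence of normality. When $V>0$ and fourth moments exist, put

$$\kappa[T]=V^{-2}\max_{S_1,\dots,S_4}\big|\operatorname{cum}(T(S_1),\dots,T(S_4))\big| ,$$

where the subsets need not be distinct.

**PROPOSITION 2.1.** *Let $T$ be real, with $V>0$ and $k\le m/2$.*

(i) *If $ET^4<\infty$, then $E\xi^2\le(18/n+4\kappa[T])V^2$.*

(ii) *Suppose $(T-ET)^2/V$ is uniformly integrable in $n$. Suppose also that, for every sequence of quadruples of subsets, all subsequential limit laws of $V^{-1/2}(T(S_i)-ET)_{i\le4}$ are Gaussian. Then $E\xi/V\to0$.*

PROOF. Fix $j$, and draw two independent uniform pairs $(S,S')$ and $(\tilde S,\tilde S')$ at distance $j$. Put $Y=T(S)-T(S')$ and $\tilde Y=T(\tilde S)-T(\tilde S')$. Let $\Gamma$ be their covariance given the pairs.

Then $\Gamma$ is a sum of four terms $\pm D_a$, two with each sign, where $a$ is the distance between two independent uniform subsets. Here $k-a$ is hypergeometric with mean $k^2/n$. So $a$ has mean $\bar a=km/n\ge2k/3$ and variance at most $k^2/n$.

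The linear interpolation of $j\mapsto D_j$ is concave and nondecreasing, vanishes at 0, and is bounded by $V$. Hence $|D_a-D_{\bar a}|\le V|a-\bar a|/\bar a$, and

$$E\Gamma^2\le36V^2/n. \tag{2.9}$$

(i) We have $\operatorname{Var}\hat D_j=\frac14E\operatorname{Cov}(Y^2,\tilde Y^2\mid\text{pairs})$. The conditional covariance is $2\Gamma^2$ plus a fourth cumulant of size at most $16\kappa V^2$. Apply (2.9) and then Jensen's inequality to the average over $j$.

(ii) Scale so that $V=1$. By uniform integrability, replacing $y^2$ by $f(y)=\min(y^2,B)$ changes $\hat D_j$ by arbitrarily little in $L^1$ when $B$ is large, uniformly in $n$ and $j$. The truncated average has variance $\frac14E\operatorname{Cov}(f(Y),f(\tilde Y)\mid\text{pairs})$.

By (2.9), $|\Gamma|\le n^{-1/4}$ with probability tending to one. Along any sequence of quadruples obeying this bound, every limit of $(Y,\tilde Y)$ is Gaussian. Its coordinates are uncorrelated by uniform integrability, and hence independent. Thus the conditional covariance tends to zero uniformly over these quadruples, and the variance tends to zero uniformly in $j$. ∎

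The last theorem shows that the square root threshold also governs the choice of $\beta$.

**THEOREM 2.4.** (i) *Let $1\le k<m$, $\lambda=(1+\delta)/(1-\delta)$ and $0<a<\lambda-1$. There are real statistics $T_1,T_2$ and a finite family of distributions, with $\theta(P)=E_PT_1$, having the following properties.*

- *Under each member, both statistics have $\kappa\le a$ and squared bias at most $a$ times the variance.*
- *Under each member, the larger risk is at least $\lambda-a$ times the smaller.*
- *Every rule based on $n$ observations selects the worse statistic with probability at least $1/2-a$ under some member.*

(ii) *Let $k\le m/2$ and $k/\sqrt m\to\infty$. There are weights depending only on $m$ and $k$ such that $\tilde V=\sum c_j\hat D_j$ satisfies $E(\tilde V/V-1)^2\to0$, uniformly over real statistics and distributions with $\kappa\le e^{-k}$. For a fixed number of such candidates with squared bias $o(V)$, minimizing $\tilde V$ therefore gives $R(\hat\beta)/\min R\to1$ in probability.*

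By Theorem 2.1(iii), $\lambda$ stays away from 1 if $k=O(\sqrt m)$. Moreover $\lambda\ge0.4\lfloor(m-1)/k^2\rfloor$, which is unbounded if $k=o(\sqrt m)$.

PROOF. (i) Take independent arrays $Z^+,Z^-$ as above, and an independent $\theta_0\sim N(0,s^2)$. Apply Lemma 2.2 to $(\theta_0+Z^+,\theta_0+Z^-)$ and to the same pair in reverse order.

By (2.3), on any $n$ labels both pairs have the law of two independent copies of $Z^-$ plus a shift. The shift is $(\theta_0+\zeta,\theta_0)$ in the first case and $(\theta_0,\theta_0+\zeta)$ in the second. The latter has the law of $(\theta_1+\zeta,\theta_1)$ with $\theta_1=\theta_0-\zeta$. Conditioning on $\zeta$, we see that the total variation distance is at most $E|\zeta|/s\le1/s$. By Lemma 2.2(b), the same bound holds for the two marginal laws of the sample. Fix $s=1/a$.

A mixed $P$-moment of the $T_\beta(S)$, of order at most four, is an average over label sequences in $[M]^n$. Given $\theta_0$, its terms have bounded second moments, and terms with disjoint labels are independent. As $M\to\infty$, repeated labels and rounding become negligible. So each such moment converges in prior probability to the corresponding Gaussian moment given $\theta_0$.

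Thus both means tend to $\theta_0$, the variances tend to $V^\pm$, and the fourth cumulants tend to zero. With prior probability tending to one, $P$ has the first two properties, with $T_1$ the worse statistic under the first prior and $T_2$ under the second. Let the family consist of these $P$. For any rule, the probability of choosing $T_1$ under the first prior and that of choosing $T_2$ under the second sum to at least $1-a$. Taking $M$ large proves (i).

(ii) Put $N=\lfloor(mk)^{1/3}\rfloor$, so that $N/\sqrt m\to\infty$ and $N/k\to0$. Use the weights for which $\sum_{j\le N}c_j(1-\pi_j)=1-q_N$, with $q_N$ as in (2.4). The relative bias tends to zero, so it remains to bound the variance.

Write $1-q_N(d)=\sum_{i=1}^Np_i\binom di$. Each $-p_i$ is an $i$th forward difference of $q_N$, and hence a value of $q_N^{(i)}$ in $[0,m]$. On that interval $|q_N|\le1$. V. A. Markov's inequality (Rivlin (1990)) gives

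$$|p_i|\le\Big(\frac2m\Big)^i\prod_{l<i}\frac{N^2-l^2}{2l+1}\le\frac{(2N^2/m)^i}{i!}. \tag{2.10}$$

Inclusion–exclusion gives $\sum_l(-1)^l\binom il\pi_l(d)=\binom di/\binom mi$. Consequently

$$\tilde V=\sum_{i=1}^Np_i\binom mi\sum_{l=1}^i(-1)^{l+1}\binom il\hat D_l,\qquad \sum_j|c_j|\le\sum_i\frac{(4N^2)^i}{i!^2}\le e^{4N}. \tag{2.11}$$

We use the standard spectral decomposition of functions on $m$-subsets of $[n]$ (Diaconis and Shahshahani (1987)). There are orthogonal subspaces indexed by $r=0,\dots,k$, of dimensions $\nu_r=\binom nr-\binom n{r-1}$. On the $r$th, averaging over subsets at distance $l$ acts as multiplication by

$$Q_r(l)=\sum_{i=0}^l(-1)^i\binom li\frac{(r)_i(n+1-r)_i}{(m)_i(k)_i},$$

where $(x)_i$ denotes the falling factorial.

Let $\hat u_r$ be the mean square of the $r$th component of $S\mapsto T(S)$. Then $\hat D_l=\sum_{r\ge1}\hat u_r\{1-Q_r(l)\}$. Binomial inversion in (2.11) yields

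$$\tilde V=\sum_{r=1}^k\omega_r\hat u_r,\qquad \omega_r=\sum_{i=1}^Np_i\binom ri\frac{(n+1-r)_i}{(k)_i}.$$

Once $N\le k/2$, (2.10) gives

$$|\omega_r|\le\sum_{i=1}^r\binom ri\frac{(\tau\sqrt n)^i}{i!},\qquad \tau=\frac{4N^2\sqrt n}{mk}\to0 .$$

We claim that $\binom ri^2n^i/i!^2\le100^i\binom nr$ for $1\le i\le r\le n/3$. Note that $n^l/l!\le(3/2)^l\binom nl$ for $l\le n/3$. If $r<3i$, the left side of the claim is at most $64^i(3/2)^i\binom ni$. If $r\ge3i$, it is at most $(n^i/i!)^3\le27^i(3/2)^{3i}\binom n{3i}$. This proves the claim.

Since $k\le n/3$, it follows that $\omega_r^2\le400\tau^2\binom nr\le800\tau^2\nu_r$ once $\tau\le1/20$.

For a Gaussian array with the same mean and covariance, the $\hat u_r$, $r\ge1$, are independent multiples of $\chi^2_{\nu_r}$ variables. Their means sum to at most $V$. In that case the variance of $\tilde V$ is at most $1600\tau^2V^2$. The actual variance differs only by a fourth cumulant term, which is at most $4\kappa V^2(\sum|c_j|)^2\le4e^{8N-k}V^2$. Both terms are $o(V^2)$. ∎

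**Technical Remarks.**

1. The comparison is with the best risk at size $m$. It transfers to size $n$ if the ratio of the risks at the two sizes is asymptotically the same for all $\beta$. By Theorem 2.4(i), concentration and near normality alone do not allow a comparison at the full sample size.

2. If $U_\beta$ is unbiased, use the linear estimate of Theorem 2.1(i) in (2.8). The resulting risk estimate has bias at most $\delta(V[T_\beta]+V[W_\beta])$. This needs no concentration, and neither estimator need be linear or smooth.

3. Theorem 2.2 is deterministic. It therefore applies when each $\hat D_j$ is a Monte Carlo average, provided $\xi$ includes the simulation error. The convergence it guarantees is slow, and no claim is made about small samples.

4. When $\kappa$ is only polynomially small, we have shown that $k\gg n/\log n$ suffices for selection and that $k\gg\sqrt n$ is necessary. We have not determined the threshold in that case.

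5. Condition (A2) generally fails for a real estimator whose bias is comparable with the noise in its reference. Thus bandwidth choice at a single point, which Léger and Romano handle through smoothness assumptions, is not covered.

## 3. Applications and examples

*Example 1 (continued).* Take $U_\beta=T_\beta$. The linear estimator has $\kappa=0$.

The quadratic estimator has the form $\theta+G'B_SG+c_S'G$, where $G$ is a standard Gaussian vector. Here $\|B_S\|_{\rm op}=1/m$, while $\|B_S\|_F^2$ and $\|c_S\|^2$ are $O(1/n)$. Its joint fourth cumulants are sums of a bounded number of terms of the types $\operatorname{tr}(BBBB)$ and $c'BBc$. Each is $O(n^{-3})$, so $\kappa=O(1/n)$.

By Proposition 2.1(i), Theorem 2.3 applies with $k\sim n/\sqrt{\log n}$. The better estimator is chosen with probability tending to one whenever $\sigma^2\ne4\theta+2\phi$.

*Example 2 (continued).* Fix $P$ and finitely many real estimators satisfying

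$$T_{m,\beta}-\theta=\frac1m\sum_{i=1}^m\psi_\beta(X_i)+r_{m,\beta},\qquad mEr_{m,\beta}^2\to0,$$

where $\psi_\beta$ has mean zero and variance $\sigma^2(\beta)\in(0,\infty)$. This is the expansion used by Shao and Wu (1989). It covers the mean, the median and trimmed means under the usual density and moment conditions.

The multivariate central limit theorem and convergence of second moments give the hypotheses of Proposition 2.1(ii). With $U_\beta=T_\beta$ and $k=\lfloor n/10\rfloor$, the choice $\hat\beta$ minimizes $\sigma^2(\beta)$ with probability tending to one. Thus the rule retains the known behavior of the bootstrap in these problems.

*Example 3 (continued).* The observations are $(x_i,y_i)$, where $y=x'b+e$ and $x\in\mathbb R^p$, $p=p_n$. Let $\Lambda_\ell$ be the larger of $\lambda_{\max}$ and $1/\lambda_{\min}$ for the matrix $\ell^{-1}\sum_{i\le\ell}x_ix_i'$. The candidates are

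$$\hat b_{\ell,\beta}=\arg\min_t\Big\{\frac1\ell\sum_{i\le\ell}\rho_\beta(y_i-x_i't)+g_\beta(t)\Big\}.$$

**ASSUMPTION B.** There are constants $C\ge1$ and $\gamma>0$, independent of $n$, such that:

(B1) $E(e\mid x)=0$, $\|b\|\le C$ and $\|Exx'\|_{\rm op}\le C$. The law of $(x,e)$ satisfies the Poincaré inequality $\operatorname{Var}F\le CE\|\nabla F\|^2$ for locally Lipschitz $F$.

(B2) For $\ell=m$ and $\ell=n$, $P(\Lambda_\ell>C)\le Cn^{-\gamma}$, and each moment of $\Lambda_\ell$ is $O(1)$.

(B3) Each $\rho_\beta$ is convex, with a $C$-Lipschitz derivative vanishing at 0. Each $g_\beta:\mathbb R^p\to[0,\infty]$ is closed and convex, with $g_\beta(0)=0$. At least one of the two is $(1/C)$-strongly convex. Also $|I_n|\le\exp(n^{1/4})$.

The candidates may include the lasso, ridge regression, Huber regression with a ridge penalty, and least squares in any listed submodel. Condition (B2) forces $p<m$. It holds, for instance, for well-conditioned Gaussian designs with $p/m\to\phi<1$. The assumptions do not require Gaussian covariates, a known design covariance, or errors independent of the covariates.

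Let $A$ be any given matrix with $\|A\|_{\rm op}\le1$. Take $\theta=Ab$ and $T_\beta=A\hat b_{m,\beta}$, and let every $U_\beta$ be $A$ times the least squares estimator.

**THEOREM 3.1.** *Suppose Assumption B holds, $k/n\to0$ and $(k/n)\log n\to\infty$. Then the minimizer $\hat\beta$ of (2.8) satisfies*

$$\|A(\hat b_{n,\hat\beta}-b)\|^2-\min_{\beta\in I_n}\|A(\hat b_{n,\beta}-b)\|^2\to0$$

*in probability.*

The comparison here is at the full sample size. When $p$ is proportional to $n$ and $A$ is well conditioned, these losses are typically of order one.

PROOF. We use two standard facts. First, the Poincaré inequality passes to product measures with the same constant. It implies

$$P(|F-EF|>t)\le C_1e^{-t/C_1} \tag{3.1}$$

for 1-Lipschitz $F$, where $C_1$ depends only on $C$ (Ledoux (2001)).

Second, let $f,\tilde f$ be convex and differentiable, and let $t,\tilde t$ minimize $f+g$ and $\tilde f+g$. If $f+g$ is $\mu$-strongly convex, then

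$$\|t-\tilde t\|\le\mu^{-1}\|\nabla f(\tilde t)-\nabla\tilde f(\tilde t)\|, \tag{3.2}$$

because the vector on the right is a subgradient of $f+g$ at $\tilde t$.

Write $\mathbf X,\mathbf e$ for the design and errors of a sample of size $\ell$. The fitting criterion has gradient

$$\nabla f(t)=-\ell^{-1}\mathbf X'\rho_\beta'(\mathbf e-\mathbf X(t-b)),$$

and we may take $\mu=1/(C\Lambda_\ell)$. Least squares is itself of this form. Taking $\tilde f=0$ and $\tilde t=0$ in (3.2) bounds all the estimators by

$$H=C_2\Lambda_\ell^2(1+\|\mathbf e\|/\sqrt\ell).$$

Each moment of $H$ is $O(1)$, by (B2) and (3.1).

Let $\mathcal G$ be the set of samples of size $m$ with $\Lambda_m\le C$ and $\|\mathbf e\|^2\le2Cm$. Its complement has probability $O(n^{-\gamma}+n^{-1})$. On $\mathcal G$ the estimators are uniformly bounded. For two samples in $\mathcal G$, (3.2) gives

$$\|\hat b-\tilde b\|\le C_3m^{-1/2}\big(\|\mathbf X-\tilde{\mathbf X}\|_F+\|\mathbf e-\tilde{\mathbf e}\|\big).$$

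Extend each estimator from $\mathcal G$ by Kirszbraun's theorem, project onto a fixed ball containing its values on $\mathcal G$, and average over permutations. This yields a bounded symmetric statistic which agrees with the estimator on $\mathcal G$ and is $O(n^{-1/2})$-Lipschitz everywhere.

For these modified estimators, every $\hat D_j$, every $\hat A$ and every loss is an $O(n^{-1/2})$-Lipschitz function of the data. By (3.1) and a union bound over $j$ and $\beta$, all are simultaneously within $O_P(n^{-1/4})$ of their means.

Undoing the modification changes a term involving $S,S'$ by at most a constant times

$$\{1+H(S)^2+H(S')^2\}\,1\{\text{one of the two subsamples is outside }\mathcal G\}.$$

This bound does not depend on $\beta$. By the Cauchy–Schwarz inequality, its mean is $O(n^{-\gamma/2}+n^{-1/2})$. Hence (A2) holds with $s_\beta=1$ and $\eta_n=n^{-\min(\gamma/2,1/4)}$.

Least squares is unbiased, so (A1) holds, and (A3) holds by the choice of $k$. Theorem 2.3(i) and the concentration of the losses give

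$$\max_\beta\big|\hat R(\beta)-\|A(\hat b_{m,\beta}-b)\|^2\big|\to0 \tag{3.3}$$

in probability.

It remains to pass from $m$ to $n$. Let $\mathbf X_*,\mathbf e_*$ refer to the last $k$ observations. Suppose the first $m$ lie in $\mathcal G$ and $\Lambda_n\le C$. Applying (3.2) to the criteria at the two sample sizes gives

$$\|\hat b_{n,\beta}-\hat b_{m,\beta}\|\le C_4\Big\{\frac kn+\frac{\|\mathbf e_*\|+\|\mathbf X_*(\hat b_{m,\beta}-b)\|}{\sqrt n}\Big\}.$$

Given the first $m$ observations, the two norms in the numerator have means $O(\sqrt k)$ and bounded Lipschitz constants. By (3.1), their maximum over $\beta$ is $O_P(\sqrt k+n^{1/4})$. Thus

$$\max_\beta\|\hat b_{n,\beta}-\hat b_{m,\beta}\|\to0 \tag{3.4}$$

in probability. Together, (3.3) and (3.4) prove the theorem. ∎

We close with a single contrast under Gaussian design. This is the setting in which El Karoui and Purdom (2018) found the usual bootstraps and the jackknife to be inconsistent.

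**PROPOSITION 3.1.** *In addition to the hypotheses of Theorem 3.1, suppose that:*

- *$p/n\to\phi\in(0,1)$, and $x\sim N(0,\Sigma)$ with eigenvalues in $[1/C,C]$;*
- *$e$ is independent of $x$ and has a fixed nondegenerate law;*
- *there are finitely many fixed criteria $\rho_\beta$, with $g_\beta=0$.*

*For $a\neq0$, take $\theta=a'b$ and $T_\beta=U_\beta=a'\hat b_{m,\beta}$. Then $R(\hat\beta)/\min R\to1$ in probability. If the minimizer is separated as in Theorem 2.3(iii), the interval*

$$a'\hat b_{n,\hat\beta}\pm z_{1-\alpha/2}\hat V[T_{\hat\beta}]^{1/2}$$

*has coverage tending to $1-\alpha$.*

PROOF. Fix $\beta$, scale $a$ so that $\|\Sigma^{-1/2}a\|=1$, and put $z(S)=\Sigma^{1/2}(\hat b(S)-b)$. A common rotation of the vectors $\Sigma^{-1/2}x_i$ rotates all the $z(S)$, including $z([n])$. So the errors $a'\hat b(S)-\theta$ are jointly distributed as $u'z(S)$, where $u$ is an independent uniform unit vector.

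In particular, $T_\beta$ is unbiased and $V=E\|z\|^2/p$. Writing $z_i=z(S_i)$, we have

$$E\prod_{i=1}^4u'z_i=\frac{E\{(z_1'z_2)(z_3'z_4)+(z_1'z_3)(z_2'z_4)+(z_1'z_4)(z_2'z_3)\}}{p(p+2)}.$$

The modification argument in the last proof shows that $\operatorname{Var}(z_i'z_l)=O(n^{-\gamma'})$ for some $\gamma'\in(0,1]$, uniformly in the subsets. The fourth cumulants are therefore $O(p^{-2}n^{-\gamma'})$.

Since $\nabla f(\hat b)=0$, we have $\|\nabla f(b)\|\le C\Lambda_m\|\hat b-b\|$. Given the errors, $\nabla f(b)$ is centered normal with covariance $m^{-2}\|\rho_\beta'(\mathbf e)\|^2\Sigma$. Its norm stays away from zero in probability, so $E\|z\|^2$ stays away from zero. Thus $\kappa=O(n^{-\gamma'})$. Proposition 2.1(i) now gives Assumption A with $s_\beta=R(\beta)$.

Finally, $\|z\|^2/E\|z\|^2\to1$ in probability, so $u'z/V^{1/2}$ is asymptotically standard normal. By (3.4), $u'\{z([n])-z([m])\}=o_P(p^{-1/2})$. The result follows from Theorem 2.3. ∎

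## REFERENCES

Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level, *Advances in Neural Information Processing Systems*, **26**.

Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty, *Inf. Inference*, **12**, 2782–2817.

Bengio, Y. and Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation, *J. Mach. Learn. Res.*, **5**, 1089–1105.

Bertail, P., Politis, D. N. and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence, *J. Amer. Statist. Assoc.*, **94**, 569–579.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets, *Advances in Cryptology, CRYPTO 2016*.

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms, *Proc. 40th IEEE FOCS*, 358–368.

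Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression, *Proc. 40th Conf. on Uncertainty in Artificial Intelligence*.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.*, **23**, 970–983.

Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters, arXiv:2603.27679.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model, *SIAM J. Math. Anal.*, **18**, 208–218.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation, *J. Amer. Statist. Assoc.*, **99**, 619–632.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know?, *Biometrika*, **63**, 435–447.

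El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models, *J. Mach. Learn. Res.*, **19**(5), 1–66.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19**, 293–325.

Houdré, C. (1997). The iterated jackknife estimate of variance, *Statist. Probab. Lett.*, **35**, 197–201.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*, Amer. Math. Soc., Providence.

Léger, C. and Romano, J. P. (1990). Bootstrap choice of tuning parameters, *Ann. Inst. Statist. Math.*, **42**, 709–735.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion, *Combinatorica*, **10**, 349–365.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance, arXiv:2402.07388.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials, *Comput. Complexity*, **4**, 301–313.

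Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species, *Proc. Nat. Acad. Sci. U.S.A.*, **113**, 13283–13288.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *Ann. Statist.*, **22**, 2031–2050.

Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation, *J. Roy. Statist. Soc. Ser. B*, **82**, 965–996.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed., Wiley, New York.

Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation, *Ann. Statist.*, **17**, 1176–1197.

Špalek, R. (2008). A dual polynomial for OR, arXiv:0803.4516.

Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation, *Statist. Sinica*, **24**, 1117–1141.

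Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Ann. Statist.*, **47**, 857–883.

Xu, T., Zhu, R. and Shao, X. (2024). On variance estimation of random forests with infinite-order U-statistics, *Electron. J. Statist.*, **18**, 2135–2207.
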